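# A Short Proof of Convergence to Social Balance under Homophily and Influence Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Cisneros-Velarde, Chen, Friedkin and Bullo introduced two discrete-time models of interpersonal appraisals, one based on homophily and one on influence. Their main theorem states that the rank-one balanced equilibria are locally stable, and that three properties of a solution are equivalent: the appraisals eventually stay away from zero, the network is eventually balanced, and the solution converges to such an equilibrium. We give a short, self-contained proof. The invariance principle, the covering argument and the contraction estimate of the original proof are replaced by one inequality for a signed average. For the homophily-based model, the proof covers every initial matrix without zero rows. For the influence-based model, it covers every solution that exists for all times, which includes the row-scaled symmetric initial conditions of the original theorem. We also recover the classification of equilibria and, given a positive lower bound on the magnitudes of the appraisals, bound the time needed to reach balance.

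*Key words:* Structural balance; Appraisal networks; Homophily and influence; Signed averaging.

## 1 Introduction

**Motivation and problem description.** A signed network is balanced when its members form at most two factions, with friendship inside each faction and hostility between them [2,3]. To explain how such configurations arise, Mei et al. [1] let an appraisal matrix $X$ evolve by

$$X\mapsto \operatorname{diag}(|X|\mathbf 1_n)^{-1}XX^\top\qquad\text{or}\qquad X\mapsto \operatorname{diag}(|X|\mathbf 1_n)^{-1}XX .$$

The first rule models homophily and the second models influence. The main result of [1] is Theorem 3.7 for the first rule, with Theorem 4.6 as its counterpart for the second (numbering follows the arXiv version). Its difficult part says that appraisals which stay away from zero must become balanced and converge. This paper gives a direct proof.

**Literature review.** The two rules are related to earlier continuous-time models [4,5,6], whose solutions can blow up in finite time. See [7] for a recent survey.

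The proof in [1] has four stages. It applies an extended LaSalle principle [8] to the max norm, identifies the largest invariant set, obtains balance in finite time by a Heine–Borel argument, and then derives convergence from a separate contraction estimate. We are not aware of another proof for the homophily-based model. Liu et al. [9] use the LaSalle route for a coupled model of opinions and appraisals. De Pasquale and Valcher [10] treat a sign-valued variant of that model through the equality case of the max-norm bound.

Linear averaging with signed weights is studied in the literature on Altafini's model [11,12,13,14]. Each column of the influence-based model obeys such a linear system. When the self-appraisals are positive, the results of [14] therefore offer another approach to that model, through a lifted graph and time-varying consensus theory. We use none of these results.

**Contributions.** We prove both theorems of [1] in full. For the homophily-based model, the key observation is that two steps of the dynamics act on $X(t)$ by signed averaging from the left and from the right. Consequently, the two-step decrease of the max norm controls the distance from $X(t)$ to a multiple of a rank-one sign matrix. This single estimate, inequality (5), yields the signs and the magnitudes together. Apart from finite sums, the proof needs only the convergence of a bounded monotone sequence.

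The same argument handles the influence-based model, where the symmetry assumption of [1] turns out to be needed only for the existence of the solution. The classification of fixed points, proved in [1] by induction and case analysis, becomes a corollary.

Several ingredients are borrowed. The max norm as a Lyapunov function comes from [1]. So does the use of two time steps, which appears there in the analysis of the invariant set and in the contraction estimate for networks that are already balanced. Lemma 2.2 is Harary's characterization of balance [3], identity (2) is the gauge transformation of [11], and Lemma 2.4 is a form of the standard averaging estimate behind modulus consensus [12,13]. What we add is an estimate that holds before balance is reached and keeps track of the signs.

**Organization.** Section 2 fixes notation and proves two elementary lemmas. Sections 3 and 4 prove the theorem for the two models. Section 5 collects consequences, which the main proofs do not use, and Section 6 concludes.

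## 2 Notations and basic concepts

**Notations.** For $X\in\mathbb R^{n\times n}$, the matrices $|X|$ and $\operatorname{sign}(X)$ are taken entrywise, and $X_{*j}$ is the $j$-th column. We write $|X|_{\max}=\max_{i,j}|X_{ij}|$ and $|X|_{\min}=\min_{i,j}|X_{ij}|$. The letters $a,b$ always denote vectors in $\{-1,1\}^n$. We use two sets from [1]:

- $\mathcal S_{\text{nz-row}}$ consists of the matrices with no zero row.
- $\mathcal S^+_{\text{rs-symm}}$ consists of the matrices $X$ with positive diagonal such that $\Gamma X$ is symmetric for some diagonal matrix $\Gamma$ with positive diagonal entries.

For $X\in\mathcal S_{\text{nz-row}}$, let $W(X)=\operatorname{diag}(|X|\mathbf 1_n)^{-1}X$. This matrix has the same signs as $X$, and its rows have unit $1$-norm. Hence, for every vector $y$ and matrix $Y$,

$$\|W(X)y\|_\infty\le\|y\|_\infty,\qquad |W(X)Y|_{\max}\le|Y|_{\max}. \tag{1}$$

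Moreover,

$$\operatorname{sign}(X)=bb^\top\quad\Longrightarrow\quad W(X)b=b, \tag{2}$$

because then $W(X)_{ik}b_k=|W(X)_{ik}|\,b_i$.

Along a solution $X(t)$ we write

$$W(t)=W(X(t)),\quad M(t)=|X(t)|_{\max},\quad m(t)=|X(t)|_{\min},\quad \eta(t)=|W(t)|_{\min}|W(t+1)|_{\min}.$$

Each row of $X(t)$ has $1$-norm at most $nM(t)$. So, whenever $M$ is non-increasing,

$$\eta(t)\ge\frac{m(t)\,m(t+1)}{n^2M(t)^2}. \tag{3}$$

Local stability is meant in the sense of Lyapunov, with arbitrary small perturbations in $\mathbb R^{n\times n}$.

**Appraisal matrices and social balance.** The entry $X_{ij}$ is the appraisal of agent $j$ by agent $i$, and $G(X)$ is the signed digraph with adjacency matrix $X$.

**Definition 2.1 (Social balance).** The network $G(X)$ is *balanced* if $S=\operatorname{sign}(X)$ satisfies $S_{ii}=1$ and $S_{ij}S_{jk}S_{ki}=1$ for all $i,j,k$.

**Lemma 2.2 (Sign pattern of a balanced network).** *$G(X)$ is balanced if and only if $\operatorname{sign}(X)=bb^\top$ for some $b$.*

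*Proof.* The pattern $bb^\top$ satisfies the definition. Conversely, taking $k=j$ shows that $S$ is symmetric with entries $\pm1$. Taking $k=1$ then gives $S_{ij}=S_{i1}S_{j1}$. ∎

**Definition 2.3 (Non-vanishing appraisals).** A solution has *non-vanishing appraisals* if $\liminf_{t\to\infty}m(t)>0$.

**Lemma 2.4 (Signed averages).** *Let $p,z\in\mathbb R^N$ satisfy $\|p\|_1=1$, $\min_r|p_r|\ge\eta>0$ and $\|z\|_\infty\le M$. Then*

$$\eta\,\max_r\big|z_r-M\operatorname{sign}(p_r)\big|\le M-p^\top z .$$

*Proof.* We have

$$M-p^\top z=\sum_r|p_r|\big(M-\operatorname{sign}(p_r)z_r\big)=\sum_r|p_r|\,\big|z_r-M\operatorname{sign}(p_r)\big|.\qquad∎$$

## 3 Homophily-based Model

**Definition 3.1 (Homophily-based model [1]).** For $X(0)\in\mathcal S_{\text{nz-row}}$, let

$$X(t+1)=f_{\text{homophily}}(X(t)),\qquad f_{\text{homophily}}(X)=W(X)X^\top .$$

**Proposition 3.2 (Finite-time behavior).** *Let $X\in\mathcal S_{\text{nz-row}}$ and $X^+=f_{\text{homophily}}(X)$.*

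*(i) $X^+\in\mathcal S^+_{\text{rs-symm}}$ and $|X^+|_{\max}\le|X|_{\max}$. In particular, solutions exist for all times.*

*(ii) If $\operatorname{sign}(X)=bb^\top$, then $|X^+-\alpha bb^\top|_{\max}\le|X-\alpha bb^\top|_{\max}$ for every $\alpha>0$.*

*(iii) If $\operatorname{sign}(X)=bb^\top$, then $\operatorname{sign}(X^+)=bb^\top$ and $|X^+|_{\min}\ge|X|_{\min}$.*

*Proof.* (i) The matrix $\operatorname{diag}(|X|\mathbf 1_n)X^+=XX^\top$ is symmetric with positive diagonal. The bound is (1).

(ii) By (2), $X^+-\alpha bb^\top=W(X)(X-\alpha bb^\top)^\top$. Apply (1).

(iii) Take $\alpha=|X|_{\max}$ in (ii). The right-hand side equals $\alpha-|X|_{\min}$, so $b_ib_jX^+_{ij}\ge|X|_{\min}>0$ for all $i,j$. ∎

The matrices $\alpha bb^\top$ with $\alpha>0$ are exactly the rank-one elements of the set $Q_{\text{homophily}}$ of [1], recalled in Section 5.1. The next statement is therefore [1, Theorem 3.7].

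**Theorem 3.3 (Convergence and social balance under homophily).**

*(i) Every matrix $\alpha bb^\top$ with $\alpha>0$ is a locally stable fixed point of $f_{\text{homophily}}$.*

*(ii) For every $X(0)\in\mathcal S_{\text{nz-row}}$, the following are equivalent:*

- *(a) the solution has non-vanishing appraisals;*
- *(b) $G(X(t))$ is balanced for all sufficiently large $t$;*
- *(c) $X(t)$ converges to some $\alpha bb^\top$ with $\alpha>0$.*

*Proof.* Every $X$ with $|X-\alpha bb^\top|_{\max}<\alpha$ has sign pattern $bb^\top$. This gives (c) ⇒ (b). Together with Proposition 3.2(ii), it shows that each closed max-norm ball of radius $r\in[0,\alpha)$ about $\alpha bb^\top$ is mapped into itself, which proves (i). Proposition 3.2(iii) gives (b) ⇒ (a).

It remains to prove (a) ⇒ (c). By (a) and Proposition 3.2(i), $M(t)$ decreases to a limit $\alpha>0$. By (3), $\liminf\eta(t)>0$. Consider any $t\ge1$ with $\eta(t)>0$. Two steps of the dynamics give

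$$X(t+2)=W(t+1)\,X(t)\,W(t)^\top. \tag{4}$$

Choosing an entry of largest magnitude, we obtain

$$M(t+2)=\sum_{k,l}u_kv_l\,X_{kl}(t),$$

where $u^\top$ is a row of $\pm W(t+1)$ and $v^\top$ is a row of $W(t)$. The weights $u_kv_l$ have magnitudes at least $\eta(t)$, and these magnitudes sum to $1$. With $a(t)=\operatorname{sign}(u)$ and $b(t)=\operatorname{sign}(v)$, Lemma 2.4 yields

$$\eta(t)\,\big|X(t)-M(t)\,a(t)b(t)^\top\big|_{\max}\le M(t)-M(t+2). \tag{5}$$

The right-hand side tends to zero, and hence so does the norm on the left.

Whenever that norm is less than $M(t)$, we have $\operatorname{sign}(X(t))=a(t)b(t)^\top$, and the positive diagonal of $X(t)$ forces $a(t)=b(t)$. Since $M(t)\ge\alpha$, this holds for all large $t$. By Proposition 3.2(iii), the sign pattern then stays equal to one matrix $bb^\top$. Thus $X(t)-M(t)bb^\top\to0$, that is, $X(t)\to\alpha bb^\top$. ∎

## 4 Influence-based Model

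**Definition 4.1 (Influence-based model [1]).** As long as $X(t)\in\mathcal S_{\text{nz-row}}$, let

$$X(t+1)=f_{\text{influence}}(X(t)),\qquad f_{\text{influence}}(X)=W(X)X .$$

This map can create a zero row, so some solutions stop after finitely many steps.

**Proposition 4.2 (Finite-time behavior).** *Let $X\in\mathcal S_{\text{nz-row}}$ and $X^+=f_{\text{influence}}(X)$.*

*(i) $\|X^+_{*j}\|_\infty\le\|X_{*j}\|_\infty$ for every $j$. If $X\in\mathcal S^+_{\text{rs-symm}}$, then $X^+\in\mathcal S^+_{\text{rs-symm}}$.*

*(ii) If $\operatorname{sign}(X)=bb^\top$, then $|X^+-bw^\top|_{\max}\le|X-bw^\top|_{\max}$ for every $w\in\mathbb R^n$.*

*(iii) If $\operatorname{sign}(X)=\pm bb^\top$, then $\operatorname{sign}(X^+)=bb^\top$ and $|X^+|_{\min}\ge|X|_{\min}$.*

*Proof.* (i) The bound is (1). If $X\in\mathcal S^+_{\text{rs-symm}}$ and $\Gamma X=X^\top\Gamma$, then $\Gamma\operatorname{diag}(|X|\mathbf 1_n)X^+=X^\top\Gamma X$ is symmetric with positive diagonal.

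(ii) By (2), $X^+-bw^\top=W(X)(X-bw^\top)$. Apply (1).

(iii) The matrices $X$ and $-X$ have the same image, so we may assume $\operatorname{sign}(X)=bb^\top$. Taking $w=|X|_{\max}\,b$ in (ii) gives $b_ib_jX^+_{ij}\ge|X|_{\min}>0$. ∎

The next statement contains [1, Theorem 4.6], which assumes $X(0)\in\mathcal S^+_{\text{rs-symm}}$.

**Theorem 4.3 (Convergence and social balance under influence).**

*(i) Every matrix $\operatorname{sign}(w)w^\top$, where $w\in\mathbb R^n$ has no zero entry, is a locally stable fixed point of $f_{\text{influence}}$.*

*(ii) For every solution that exists for all $t\ge0$, and in particular for every $X(0)\in\mathcal S^+_{\text{rs-symm}}$, the following are equivalent:*

- *(a) the solution has non-vanishing appraisals;*
- *(b) $G(X(t))$ is balanced for all sufficiently large $t$;*
- *(c) $X(t)$ converges to some $\operatorname{sign}(w)w^\top$, where $w$ has no zero entry.*

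*Proof.* Statement (i) and the implications (c) ⇒ (b) ⇒ (a) follow from Proposition 4.2 exactly as before, with $b=\operatorname{sign}(w)$ and balls of radius less than $\min_j|w_j|$.

Assume (a), so that $\liminf\eta(t)>0$ by (3). Fix a column $j$. The sequence $M_j(t)=\|X_{*j}(t)\|_\infty$ decreases to a limit $\alpha_j>0$. Consider any $t$ with $\eta(t)>0$. Since $X(t+2)=W(t+1)W(t)X(t)$, there is a row $u^\top$ of $\pm W(t+1)$ such that

$$M_j(t+2)=\sum_{k,l}u_kW_{kl}(t)\,X_{lj}(t).$$

The weights $u_kW_{kl}(t)$ again have magnitudes at least $\eta(t)$ that sum to $1$. With $a=\operatorname{sign}(u)$ and $S=\operatorname{sign}(X(t))$, Lemma 2.4 yields

$$\eta(t)\,\max_{k,l}\big|X_{lj}(t)-M_j(t)\,a_kS_{kl}\big|\le M_j(t)-M_j(t+2). \tag{6}$$

The maximum therefore tends to zero, and $|X_{lj}(t)|\to\alpha_j$ for every $l$.

Whenever the maximum is less than $M_j(t)$, we have $S_{lj}=a_kS_{kl}$ for all $k,l$. In other words, $S=ab^\top$ with $b=S_{*j}$. The $j$-th column of this identity reads $b=b_ja$, so $S=\pm bb^\top$. This happens for some $t$, and by Proposition 4.2(iii) the sign pattern equals $bb^\top$ at all later times.

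Since $j$ was arbitrary, $X_{lj}(t)\to b_lb_j\alpha_j$ for all $l,j$. This is (c) with $w_j=b_j\alpha_j$. ∎

## 5 Further discussion

### 5.1 Fixed points

Following [1], let $Q_{\text{homophily}}$ be the set of matrices that, after relabeling the agents, are block diagonal with blocks $\alpha bb^\top$, $\alpha>0$. Here $\alpha$ and the sign vector $b$ depend on the block. Define $Q_{\text{influence}}$ in the same way, with blocks $\operatorname{sign}(w)w^\top$ where $w$ has no zero entry. The rank of such a matrix is its number of blocks, and each block is balanced by Lemma 2.2. We now recover [1, Theorems 3.4 and 4.4].

**Corollary 5.1 (Fixed points and balance).** *The fixed points of $f_{\text{homophily}}$ in $\mathcal S_{\text{nz-row}}$ form the set $Q_{\text{homophily}}$. The fixed points of $f_{\text{influence}}$ in $\mathcal S^+_{\text{rs-symm}}$ form the set $Q_{\text{influence}}$.*

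*Proof.* Both maps commute with relabeling and act block by block, so the listed matrices are fixed. They lie in $\mathcal S^+_{\text{rs-symm}}$ because $\operatorname{diag}(|w|)\operatorname{sign}(w)w^\top=ww^\top$.

Conversely, let $X$ be a fixed point in the stated domain. In both cases $X\in\mathcal S^+_{\text{rs-symm}}$, so $X$ is sign-symmetric with positive diagonal. Treating each component separately, we may assume that $G(X)$ is connected. Then $P=|W(X)|^n$ is row-stochastic with positive entries.

Iterating $X=W(X)XW(X)^\top$ or $X=W(X)X$ gives, entrywise,

$$|X|\le P|X|P^\top\qquad\text{or}\qquad|X|\le P|X| ,$$

respectively. An average with positive weights attains the maximum of its terms only if all the terms are equal. So $|X|$ is constant in the first case and has constant columns in the second. As its diagonal is positive, $X$ has no zero entry. The constant solution $X(t)=X$ thus satisfies (a), and (c) gives the required form. ∎

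### 5.2 Time to reach balance

**Corollary 5.2 (Explicit time bound).** *Consider a solution of either model that exists for all times. If $T\ge1$ and $m(t)\ge\delta>0$ for all $t\ge T$, then $G(X(t))$ is balanced for every*

$$t>T+2n^2M(T)^2/\delta^2 .$$

*Proof.* Suppose that $G(X(\tau))$ is not balanced for some $\tau>T$, and let $T\le t<\tau$. By Propositions 3.2(iii) and 4.2(iii), $\operatorname{sign}(X(t))$ is not of the form $bb^\top$ under homophily, or $\pm bb^\top$ under influence. The proofs above then show that the norm in (5) is at least $M(t)$, or that the maximum in (6) is at least $M_j(t)$ for each $j$.

In both models we get $M(t+2)\le(1-\eta(t))M(t)$. By (3),

$$M(t)^2-M(t+2)^2\ge\eta(t)M(t)^2\ge\delta^2/n^2 .$$

Summing over $T\le t<\tau$ gives $(\tau-T)\delta^2/n^2\le2M(T)^2$. ∎

**Remark 5.3 (Rate of convergence).** In the homophily-based model, the norm in (5) is at least $M(t)-m(t)$. Once the network is balanced, $m$ is non-decreasing, and therefore

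$$M(t+2)-m(t+2)\le(1-\eta(t))\big(M(t)-m(t)\big).$$

In view of (3), this is the exponential contraction obtained separately in [1].

**Remark 5.4 (Appraisals can vanish).** For $n\ge3$, both models have the solution

$$X(t)=\Big(\frac{n}{2n-2}\Big)^t\Big(I_n-\frac1n\mathbf 1_n\mathbf 1_n^\top\Big),$$

which is never balanced. Thus (a) does not always hold, and it cannot be replaced by a positive lower bound on $m(t)/M(t)$.

## 6 Conclusion

The convergence theorems of [1] follow from one estimate on a signed average, applied to two steps of the dynamics. The proof retains the full statements and extends the influence-based theorem to all solutions that exist for all times. It does not determine which initial conditions lead to non-vanishing appraisals. The simulations in [1] suggest that generic initial conditions do so in the homophily-based model, and we do not prove that here.

## References

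[1] W. Mei, P. Cisneros-Velarde, G. Chen, N. E. Friedkin, and F. Bullo. Dynamic social balance and convergent appraisals via homophily and influence mechanisms. *Automatica*, 110:108580, 2019. arXiv:1710.09498.

[2] F. Heider. Attitudes and cognitive organization. *Journal of Psychology*, 21:107–112, 1946.

[3] F. Harary. On the notion of balance of a signed graph. *Michigan Mathematical Journal*, 2:143–146, 1953.

[4] K. Kułakowski, P. Gawroński, and P. Gronek. The Heider balance: A continuous approach. *International Journal of Modern Physics C*, 16:707–716, 2005.

[5] S. A. Marvel, J. Kleinberg, R. D. Kleinberg, and S. H. Strogatz. Continuous-time model of structural balance. *Proceedings of the National Academy of Sciences*, 108:1771–1776, 2011.

[6] V. A. Traag, P. Van Dooren, and P. De Leenheer. Dynamical models explaining social balance and evolution of cooperation. *PLoS ONE*, 8:e60063, 2013.

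[7] G. Vaccario, P. J. Górski, G. Andres, M. S. Mariani, and J. A. Hołyst. Structural balance in complex networks: From measurement to dynamics, emergence and implications. arXiv:2611.21963, 2026.

[8] W. Mei and F. Bullo. LaSalle invariance principle for discrete-time dynamical systems: A concise and self-contained tutorial. arXiv:1710.03710, 2017.

[9] F. Liu, S. Cui, W. Mei, F. Dörfler, and M. Buss. Interplay between homophily-based appraisal dynamics and influence-based opinion dynamics: Modeling and analysis. arXiv:2005.11252, 2020.

[10] G. De Pasquale and M. E. Valcher. A bandwagon bias based model for opinion dynamics: Intertwining between homophily and influence mechanisms. arXiv:2204.06609, 2022.

[11] C. Altafini. Consensus problems on networks with antagonistic interactions. *IEEE Transactions on Automatic Control*, 58:935–946, 2013.

[12] Z. Meng, G. Shi, K. H. Johansson, M. Cao, and Y. Hong. Modulus consensus over networks with antagonistic interactions and switching topologies. arXiv:1402.2766, 2014.

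[13] A. V. Proskurnikov and M. Cao. Modulus consensus in discrete-time signed networks and properties of special recurrent inequalities. arXiv:1703.06853, 2017.

[14] J. Liu, X. Chen, T. Başar, and M. A. Belabbas. Exponential convergence of the discrete-time Altafini model. arXiv:1512.07150, 2015.
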